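\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sampling a Polytope in $O(m^{2.42})$ Operations\\ by Learning a Barrier Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that any polytope with $m$ constraints can be sampled uniformly, to total variation error $\delta$, in $m^{29/12}\,\mathrm{polylog}(m/\delta)$ expected arithmetic operations. The algorithm starts from the analytic center and needs neither a warm start nor a rounding. For comparison, linear programming takes about $m^{2.372}$ operations, while the published sampling bounds known to us are at least cubic when $m$ is proportional to the dimension. The algorithm learns a weighted logarithmic barrier metric in which the polytope has good isoperimetry. It rests on a geometric theorem: the entropic barrier of a polytope is a convex function of the logarithms of the slacks. This theorem also gives the logarithmic Brunn--Minkowski inequality for centered convex bodies, and an explicit metric in which diffusion in any polytope has a dimension-free spectral gap.
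\end{abstract}

\section{Introduction}

A diffusion approaches its stationary distribution at a rate set by isoperimetry, and isoperimetry depends on the metric. Gatmiry and Vempala~\cite{GV} proposed using this freedom to sample constrained distributions, in the way that interior-point methods use a barrier to solve constrained optimization problems. They proved that the Riemannian Langevin Algorithm converges in the metric of a barrier, given a log-Sobolev inequality in that metric and an oracle for its Brownian motion. They also observed that the inequality fails for the uniform distribution on an interval, and asked whether a mild change of the target can restore it. This leaves the following question:
\begin{center}
{\em Which metric makes a polytope mix rapidly, and can it be found\\ fast enough to bring the cost of sampling close to that of optimization?}
\end{center}

Let $K=\{x\in\R^n: s(x)\ge0\}$ be a bounded polytope with nonempty interior. Here $s(x)=b-Ax\in\R^m$ is the vector of slacks, and $A$ has nonzero rows $a_i$. Let $\mu$ be the uniform distribution on $K$. From a warm start, the Dikin walk samples $\mu$ in $\tO(mn)$ steps~\cite{KN}, or $\tO(n^2)$ with a weighted barrier~\cite{CK}. Riemannian Hamiltonian Monte Carlo takes $\tO(mn^{2/3})$ steps~\cite{LV18}, or $\tO(m^{1/3}n^{4/3})$ with Lewis weights~\cite{GKV}. Recently Gu, Shi, Tian and Yang~\cite{GSTY} obtained $\tO(m)$ iterations. A step of these methods involves linear systems in the barrier metric. Methods for general convex bodies~\cite{JLLV,KV,LPST} first round the body and then make at least $n^2$ membership queries. When $m=\Theta(n)$, none of these gives fewer than $m^3$ operations, whereas a linear program can be solved in the current matrix multiplication time~\cite{CLS}.

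Our main theorem closes most of this gap. We count exact operations on real numbers, including elementary functions and uniform or Gaussian draws.

\begin{theorem}[Polytope sampling]\label{thm:main}
There is an algorithm that takes $A$, $b$, an accuracy $\delta\in(0,1/2)$, and an interior point $x_0$ such that
\begin{equation}\label{eq:center}
\sum_{i=1}^m s_i(x)/s_i(x_0)\le 2m\qquad\text{for all }x\in K,
\end{equation}
and outputs a point whose law is within total variation distance $\delta$ of $\mu$. The expected number of operations is $m^{29/12}\log^{O(1)}(m/\delta)$.
\end{theorem}

\begin{remark}
At the analytic center the sum in~\eqref{eq:center} equals $m$. So any point that minimizes $-\sum_i\log s_i$ to within a small constant will do. Such a point can be found in $\tO(m^{2.38})$ operations, with the usual logarithmic dependence on the conditioning of the input~\cite{CLS,LSZ}.
\end{remark}

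The standard barrier is a poor metric for sampling because it responds to every nearby constraint, even one that cuts off no volume. Add the redundant constraints $x_1\pm x_i\le3$ to the cube $[-1,1]^n$. The first axis then has length $\Omega(\sqrt n)$ in the log barrier metric. We show that the remedy is to weight each constraint by its effect on the volume.

\begin{definition}
For $h\in\R^m_{>0}$ let $K(h)=\{x:Ax\le h\}$. With $\Ent$ denoting differential entropy, define
\[
\Phi(h)=\max\{\Ent(X): X\in K(h),\ \E X=0\}=\min_{\theta\in\R^n}\log\int_{K(h)}e^{\theta\cdot x}dx .
\]
\end{definition}

The maximum is attained by a log-linear density on $K(h)$. The function $x\mapsto-\Phi(s(x))$ is the entropic barrier of Bubeck and Eldan~\cite{BE}.

\begin{theorem}[Concavity in the log-slacks]\label{thm:concave}
The function $u\mapsto\Phi(e^{u_1},\dots,e^{u_m})$ is concave on $\R^m$.
\end{theorem}

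Suppose that convex bodies $K_0,K_1$ have centroid $0$ and support functions $h_0,h_1$. Apply the theorem with finitely many normals, and let the normals become dense. This gives
\[
\big|\{x: a\cdot x\le h_0(a)^{1-t}h_1(a)^t\text{ for all }a\}\big|\ \ge\ |K_0|^{1-t}|K_1|^t\qquad(0\le t\le1).
\]
This is the centered logarithmic Brunn--Minkowski inequality, conjectured by B\"or\"oczky and Kalantzopoulos~\cite{BK}. As we recall it, the symmetric conjecture~\cite{BLYZ} was proved in a preprint of OpenAI~\cite{OAIa} using moment coordinates and a tensor estimate. Section~\ref{sec:variance} reconstructs that method from memory, with full proofs, and we claim no originality for it. What we add is the replacement of symmetry by a linear tilt, and the consequences for isoperimetry and algorithms.

\paragraph{The cone-volume metric.}
Assume for this paragraph that no constraint is repeated. Let $h$ be the slack vector of the centroid. Let $\sigma_i$ be the area of the $i$th facet divided by $|a_i||K|$, so that $\sum_i\sigma_ih_i=n$. The Hessian at the centroid of the barrier $-\sum_i\sigma_ih_i\log s_i$ is
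\[
g_K=\sum_i\frac{\sigma_i}{h_i}\,a_ia_i^T .
\]

\begin{corollary}\label{cor:metric}
For every polytope $K$ the following hold.
\begin{enumerate}
\item $\Cov(\mu)\preceq g_K^{-1}$.
\item Let $0<\delta\le1/2$ and $R=1+\log(m/\delta)$. The set $K\cap\{s\le Rh\}$ has $\mu$-measure at least $1-\delta$. Its uniform distribution satisfies a log-Sobolev inequality in the metric $g_K$ with constant $\alpha\ge c/R$.
\item In the metric $g_K$, the ratio of the surface area of $K$ to its volume is at most $n$.
\end{enumerate}
\end{corollary}

By the first part and the recent proof of the KLS conjecture~\cite{BKL}, reflected Brownian motion in the metric $g_K$ has a spectral gap bounded below by a universal constant. The second part is a modulation of the kind asked for in~\cite{GV}, though for a constant metric. The third shows that these rates are not obtained by shrinking the metric, since a cube of unit side has the same ratio up to a factor $2$. The matrix $g_K$ defines the ellipsoid of Lutwak, Yang and Zhang, who proved the opposite bound $g_K^{-1}\preceq(n+2)\Cov(\mu)$~\cite{LYZ}.

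\begin{remark}
Let $K$ consist of the real functions on the torus $(\mathbb Z/N\mathbb Z)^d$, $N\ge3$, that change by at most $1$ along each edge, taken modulo constants. By symmetry all the weights $\sigma_ih_i$ are equal. Corollary~\ref{cor:metric} then bounds $\Var(x_u-x_v)$ by $2d$ times the effective resistance between $u$ and $v$, which is bounded independently of $N$ when $d\ge3$. This is localization for the hammock potential, a question raised in~\cite{BLL} and answered for large $d$ in~\cite{Pel}.
\end{remark}

\subsection{Approach}

Our basic move is a billiard trajectory in a constant metric. It makes about $m$ collisions per unit time, and each costs $O(m)$ operations. In the log barrier metric the polytope can have length $\sqrt m$, so this leads to a cost of $m^{5/2}$. To do better we must improve the metric before we can afford even one sample from $\mu$. In particular, we cannot estimate the covariance.

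We estimate the weights $\sigma_i$ instead. For $\psi\in\R^m_{\ge0}$, let
\[
F(\psi)=-\log\mu(s\ge\psi)
\]
be the loss of log-volume when the constraints move inward by $\psi$. This function is convex, and $\sigma$ is its gradient at $0$. Call $w\in\R^m_{\ge0}$ \emph{$\beta$-admissible} if
\begin{equation}\label{eq:adm}
w\cdot\psi\le F(\psi)+\beta\qquad\text{for all }\psi\ge0 .
\end{equation}
Theorem~\ref{thm:concave} implies that any $\beta$-admissible vector defines a metric in which the billiard mixes in time about $\sqrt\beta$ (Lemma~\ref{lem:transport}). The weights must also be large enough to keep the collision rate near $m$.

Weights with both properties and $\beta\approx\eps m$ can be learned from distributions at relative entropy about $\eps m$ from $\mu$. These distributions are truncated Gaussians, and the billiard samples them in time $\eps^{-1/2}$. Since we do not know the scale of each slack, the learning takes about $m^{1/3}$ rounds. The total running time of the billiard is therefore
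\[
m^{1/3}\eps^{-1/2}+\sqrt{\eps m},
\]
which is of order $m^{5/12}$ for $\eps=m^{-1/6}$.

Several tools are borrowed. The bound of $m^{1/3}$ rounds adapts the width reduction of~\cite{CKMST}, and the matrix updates follow~\cite{CLS,LV21}. The last stage uses the proximal sampler~\cite{LST,CCSW}. The billiard is a variant of that in~\cite{PP}, with collisions implemented as in~\cite{CFTZ}. Relaxation bounds for reflected dynamics appear in~\cite{EL,LPST}. Our entropy bound adapts to walls the transport arguments that we recall from~\cite{Lu,Mit} for smooth potentials.

\section{Preliminaries}

\subsection{Notation}
We write $D$ for the Euclidean derivative, $H_\nu(\rho)$ for the relative entropy of $\rho$ with respect to $\nu$, and $W$ for the quadratic Wasserstein distance in the metric under discussion. Products, quotients and inequalities of vectors in $\R^m$ are taken coordinatewise. The letters $c,C$ denote positive universal constants.

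We put $L=\lceil C_0\log(m/\delta)\rceil$ with $C_0$ large, and $\tO$ hides powers of $L$. An event has \emph{high probability} if it fails with probability at most $e^{-cL}$. In the algorithm we scale the rows so that $s(x_0)=\mathbf 1$. By repeating all the constraints, we may assume that $m$ exceeds any given constant.

\subsection{Logconcavity and isoperimetry}
If $Z\ge0$ has a logconcave law with mean $z$, then~\cite{BP}
\begin{equation}\label{eq:lc}
\E Z^2\le2z^2,\qquad \Pr(Z\ge z)\ge1/e,\qquad \Pr(Z\ge tz)\le e^{1-t}.
\end{equation}
Hence the average of $L$ independent copies of $Z$ lies in $[z/2,2z]$ with high probability.

A distribution $\nu$ satisfies a log-Sobolev inequality with constant $\alpha$ in the metric $g$ if $H_\nu(\rho)\le\frac1{2\alpha}\E_\rho\|D\log(\rho/\nu)\|^2_{g^{-1}}$ for all $\rho$. This implies $W^2(\rho,\nu)\le\frac2\alpha H_\nu(\rho)$~\cite{OV}. A standard Gaussian restricted to a convex set has $\alpha=1$.

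The following theorem, from a recent preprint, is used for Theorem~\ref{thm:main} and Corollary~\ref{cor:metric}(2). Its hypothesis says that the linear subgaussian parameter is $O(\sqrt\lambda)$.

\begin{theorem}[\cite{OAIb}]\label{thm:lsi}
Let $X$ have a logconcave density on $\R^n$, and suppose that $\log\E e^{\theta\cdot(X-\E X)}\le1+\lambda|\theta|^2$ for all $\theta$. Then the law of $X$ satisfies a Euclidean log-Sobolev inequality with $\alpha\ge c/\lambda$.
\end{theorem}

\subsection{Optimal transport and moment maps}
If $(X,Y)$ is the optimal coupling of two densities, then $\Ent((1-t)X+tY)$ is concave in $t$~\cite{McC}. For smooth positive densities on smooth uniformly convex bodies, the optimal map is a smooth diffeomorphism up to the boundary~\cite{Caf,Urb}. By the implicit function theorem it depends smoothly on the densities.

\begin{theorem}[Moment maps]\label{thm:moment}
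Let $e^{-V}$ be a probability density on $\R^n$ with mean $0$, where $V$ is smooth and $D^2V\succeq\gamma I$ for some $\gamma>0$. Then there is a smooth $\varphi$ with $D^2\varphi\succeq\gamma I$ and
\begin{equation}\label{eq:MA}
\log\det D^2\varphi=x\cdot D\varphi-\varphi-V .
\end{equation}
\end{theorem}

Here $\varphi$ is the Legendre transform of the potential constructed in~\cite{CEK}. The Hessian bound is in~\cite{Kla,Fat}, and smoothness follows from~\cite{CEF}.

\section{Concavity in the log-slacks}

\subsection{A variance inequality}\label{sec:variance}
Let $V$ and $\varphi$ be as in Theorem~\ref{thm:moment}. Expectations in this subsection are under $e^{-V}$. Put
\[
\tau=(D^2\varphi)^{-1},\qquad \dv_Vv=\dv v-DV\cdot v,\qquad \cL u=\tr(\tau D^2u)-x\cdot Du .
\]
Differentiating~\eqref{eq:MA} once shows that $\cL u=\dv_V(\tau Du)$. So $\cL$ is symmetric, and its quadratic form is $-\E\,\Gamma(u)$ with $\Gamma(u)=Du^T\tau Du$.

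\begin{lemma}\label{lem:tensor}
For $u\in C_c^\infty$ let $S=D^2u$, $v=\tau D(\cL+1)u$ and $f=\cL(\cL+1)u=\dv_Vv$. Then for every smooth $p$,
\begin{equation}\label{eq:two}
\E[pf]=-\E[Dp\cdot v]=\E\tr(D^2p\;\tau S\tau).
\end{equation}
Moreover,
\begin{equation}\label{eq:tensor}
\E f^2\ \ge\ \E[v^TD^2V\,v]+\E\tr(D^2V\,\tau S\tau S\tau).
\end{equation}
\end{lemma}

\begin{proof}
All the integrands are invariant under linear changes of coordinates. So after differentiating, we evaluate them in coordinates where $\tau=I$ at the point considered. Repeated indices are summed, and $|\cdot|$ is the Frobenius norm.

Put $R_c=\partial_cS$ and $T_c=\partial_cD^2\varphi$. Both $R$ and $T$ are symmetric $3$-tensors, and $\partial_c\tau=-T_c$. For any function $\xi$,
\begin{equation}\label{eq:comm}
\partial_a\cL\xi=\cL\partial_a\xi-\partial_a\xi-\tr(T_aD^2\xi).
\end{equation}
Thus $v^a=\cL u_a-\tr(T_aS)$, where $u_a=\partial_au$. The $a$th row of $B=\tau S\tau$ is $\tau^{ab}\,\tau Du_b$. Its $\dv_V$ is also $\cL u_a-\tr(T_aS)$. Two integrations by parts now give~\eqref{eq:two}.

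Another integration by parts gives
\[
\E f^2=\E[v^TD^2V\,v]+\E\tr\big((Dv)^2\big).
\]
With $k=(\cL+1)u$, the matrix $Dv=D^2k-(\partial_ck)T_c$ is symmetric. Hence $\tr((Dv)^2)\ge-2\tr(Dv\,S)-|S|^2$.

Let $Y=\tr(R_cST_c)$. We use~\eqref{eq:comm} and $\partial_cB=R_c-T_cS-ST_c$ to get
\begin{align*}
-\E\tr(Dv\,\tau S)&=\E[v^a\cL u_a]=-\E[B^{ab}\partial_b\cL u_a]\\
&=\E\big[\tr(\partial_cB\,R_c)+|S|^2+Y\big]=\E\big[|R|^2-Y+|S|^2\big].
\end{align*}
Therefore
\begin{equation}\label{eq:first}
\E\tr\big((Dv)^2\big)\ge\E\big[2|R|^2-2Y+|S|^2\big].
\end{equation}

Differentiating~\eqref{eq:MA} twice gives $D^2V=D^2\varphi+T_cT_c-\cL D^2\varphi$. For $\Xi=\tau S\tau S\tau$ we have
\[
\partial_c\Xi=R_cS+SR_c-T_cS^2-ST_cS-S^2T_c .
\]
Integrating the term with $\cL$ by parts,
\begin{align*}
\E\tr(D^2V\,\Xi)&=\E\big[|S|^2+\tr(T_cS^2T_c)+\tr(T_c\,\partial_c\Xi)\big]\\
&=\E\big[|S|^2+2Y-\tr(T_cS^2T_c)-\tr(T_cST_cS)\big].
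\end{align*}
The right side of~\eqref{eq:first} exceeds this by $2\,\E\sum_c|R_c-\frac12(ST_c+T_cS)|^2\ge0$.
\end{proof}

\begin{lemma}\label{lem:dense}
The functions $f$ in Lemma~\ref{lem:tensor} are dense in the orthogonal complement of the affine functions in $L^2(e^{-V})$.
\end{lemma}

\begin{proof}
They lie in this complement by~\eqref{eq:two}. Suppose $\xi\in L^2$ is orthogonal to all of them. By elliptic regularity $\xi$ is smooth, and $k=(\cL+1)\xi$ satisfies $\cL k=0$.

Let $\zeta(x)=\zeta_1(x/r)$, $r\ge1$, be a standard cutoff. Since $\tau$ is bounded, $\Gamma(\zeta)$ and $\cL\zeta$ are bounded uniformly in $r$, and they tend to $0$ pointwise as $r\to\infty$. The implicit constants below do not depend on $r$.

Testing $\cL k=0$ against $\zeta^6k$ gives $\E[\zeta^6\Gamma(k)]\lesssim\E[\zeta^4k^2]$. Hence
\[
\E[\zeta^4k^2]=\E[\xi\,(\cL+1)(\zeta^4k)]\lesssim\|\xi\|_2\,\|\zeta^2k\|_2 .
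\]
So $k$ and $\cL\xi$ are in $L^2$. Testing $\cL\xi$ against $\zeta^2\xi$ then gives $\E\,\Gamma(\xi)<\infty$.

It follows that $u=\zeta\xi$ satisfies $u\to\xi$ and $\cL u\to\cL\xi$ in $L^2$. By~\eqref{eq:two} with $p=u$,
\[
\E\tr\big((\tau D^2u)^2\big)=\E[\cL u\,(\cL+1)u]\ \longrightarrow\ \E[k\,\cL\xi]=\lim_{r\to\infty}\E[k\,\cL u]=0 .
\]
Thus $\xi$ is affine.
\end{proof}

\begin{lemma}\label{lem:variance}
Let $q\ge3$, and let each $p_i$ be a positive multiple of $(a_i\cdot x)_+^q$. Let $V$ be the sum of the $p_i$ and a strongly convex quadratic, and suppose that $e^{-V}$ is a probability density with mean $0$. For $P=\sum_ic_ip_i$ with $c\in\R^m$, let $P^\perp$ be the component of $P$ orthogonal to the affine functions. Then
\[
\E(P^\perp)^2\le\sum_ic_i^2\,\E p_i .
\]
\end{lemma}

\begin{proof}
We have $Dp_iDp_i^T\preceq\frac q{q-1}\,p_iD^2p_i$, and by Cauchy--Schwarz this inequality survives mollification. Mollify the $p_i$, renormalize, and translate so that the mean is again $0$. Apply Cauchy--Schwarz to each of the two expressions in~\eqref{eq:two}, using $\sum_iD^2p_i\preceq D^2V$:
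\begin{align*}
(\E Pf)^2&\le A_1\,\E[v^TD^2V\,v], & A_1&=\tfrac q{q-1}\sum_ic_i^2\,\E p_i,\\
(\E Pf)^2&\le A_2\,\E\tr(D^2V\,\tau S\tau S\tau), & A_2&=\sum_ic_i^2\,\E\tr(\tau D^2p_i)=\sum_ic_i^2\,\E[x\cdot Dp_i].
\end{align*}
The last equality is $\E\,\cL p_i=0$, which follows by a cutoff because $\tau$ is bounded. Lemmas~\ref{lem:tensor} and~\ref{lem:dense} give $\E(P^\perp)^2\le(1/A_1+1/A_2)^{-1}$.

Now remove the mollification by dominated convergence. In the limit $x\cdot Dp_i=qp_i$, and the claim follows from $\frac{q-1}q+\frac1q=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:concave}}
For $q\ge3$ define
\[
\Phi_q(u)=\min_\theta\log\int\exp\Big(\theta\cdot x-\frac{|x|^2}q-\sum_ip_i(x)\Big)dx,\qquad p_i(x)=e^{-qu_i}(a_i\cdot x)_+^q .
\]
The minimizer $\theta$ is unique and smooth in $u$, and the corresponding density has mean $0$. With $\theta$ held fixed, the second derivative of the logarithm in the direction $c$ is $q^2(\Var P-\sum_ic_i^2\E p_i)$, where $P=\sum_ic_ip_i$. Minimizing over $\theta$ takes a Schur complement, which replaces $\Var P$ by $\E(P^\perp)^2$. By Lemma~\ref{lem:variance}, $\Phi_q$ is concave.

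It remains to show that $\Phi_q(u)\to\Phi(e^u)$ as $q\to\infty$. For the upper bound, use the $\theta$ that is optimal for $\Phi(e^u)$ and dominated convergence. For the lower bound, let $X$ attain $\Phi(e^u)$. The Gibbs variational principle gives
\[
\Phi_q(u)\ge\Ent(X)-\E|X|^2/q-\sum_i\E p_i(X),
\]
and the last two terms tend to $0$. \qed

\medskip
Since $\Phi$ is nondecreasing, the AM--GM inequality shows that it is also concave in $h$.

\subsection{From admissible weights to isoperimetry}

\begin{lemma}\label{lem:transport}
Let $w$ be $\beta$-admissible with $\beta\ge1$, and let $U\in\R^m_{>0}$ and $R>0$. Suppose that $K'=K\cap\{s\le RU\}$ has $\mu(K')\ge1/2$, and let $\mu'$ be uniform on $K'$. Consider the metric
\[
g=\sum_i\frac{w_i}{U_i}\,a_ia_i^T,
\]
assumed nondegenerate. In this metric:
\begin{enumerate}
\item $\mu'$ satisfies a log-Sobolev inequality with $\alpha\ge c/(R\beta)$.
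\item $W^2(\rho,\mu')\le CR\,(H_{\mu'}(\rho)+\beta)$ for every $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose coordinates in which $g=I$ and $K'$ has centroid $0$. Let $\rho$ be a density on $K'$ with mean $z$, and put $\psi=\frac12\big(\sqrt{s(z)}-\sqrt{s(0)}\big)^2$. The body $\{s\ge\psi\}$ is the translate by $z/2$ of $K\big(\sqrt{s(z)s(0)}\big)$. We have $\Phi(s(z))\ge\Ent(\rho)$ and $\Phi(s(0))\ge\log|K'|$. Since $\log|K(h)|\ge\Phi(h)$, Theorem~\ref{thm:concave} gives
\[
F(\psi)\le\tfrac12H_{\mu'}(\rho)+\log2 .
\]
Also $(a_i\cdot z)^2\le8RU_i\psi_i$. By admissibility, with $\lambda=16R$,
\begin{equation}\label{eq:mean}
|z|^2\le8R\,w\cdot\psi\le\lambda\,(H_{\mu'}(\rho)+\beta).
\end{equation}
By duality, $\Lambda(\theta)=\log\E_{\mu'}e^{\theta\cdot x}$ satisfies $0\le\Lambda(\theta)\le\lambda|\theta|^2/4+\beta$. Convexity gives $\Lambda(\theta)\le\Lambda(\beta\theta)/\beta\le\lambda\beta|\theta|^2/4+1$. Theorem~\ref{thm:lsi} now proves the first part.

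For the second part, let $\theta_*$ maximize $\Lambda(\theta)-\lambda|\theta|^2/2$. Then $\lambda|\theta_*|^2\le4\beta$, $\Lambda(\theta_*)\le2\beta$ and $D\Lambda(\theta_*)=\lambda\theta_*$. Maximality says that
\[
\Lambda(\theta_*+\theta)-\Lambda(\theta_*)-D\Lambda(\theta_*)\cdot\theta\le\lambda|\theta|^2/2\qquad\text{for all }\theta .
\]
So Theorem~\ref{thm:lsi} applies to $\mu_*\propto e^{\theta_*\cdot x}\mu'$, and $W^2(\rho,\mu_*)\le C\lambda H_{\mu_*}(\rho)$. By~\eqref{eq:mean},
\[
H_{\mu_*}(\rho)=H_{\mu'}(\rho)-\theta_*\cdot z+\Lambda(\theta_*)\le C(H_{\mu'}(\rho)+\beta).
\]
Apply this to $\rho$ and to $\mu'$, and use the triangle inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:metric}]
Put the centroid at $0$. The differentiable function $\log|K(e^u)|$ touches the concave function $\Phi(e^u)$ from above at $u=\log h$. So its gradient $(\sigma_ih_i)_i$ is a supergradient of the latter. For small $z$,
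\[
\Phi(h-Az)\le\log|K|+\sum_i\sigma_ih_i\log(1-a_i\cdot z/h_i).
\]
The left side is $\log|K|$ minus the Legendre transform of the log-Laplace transform of $\mu$. It therefore equals $\log|K|-\frac12z^T\Cov(\mu)^{-1}z+o(|z|^2)$. Since $\sum_i\sigma_ia_i=0$, the right side equals $\log|K|-\frac12z^Tg_Kz+o(|z|^2)$. This proves the first part.

The vector $\sigma$ is $0$-admissible because $F$ is convex. So the second part follows from~\eqref{eq:lc} and Lemma~\ref{lem:transport} with $U=h$ and $\beta=1$. For the third part, Cauchy--Schwarz gives $\sum_i\sigma_i\|a_i\|_{g_K^{-1}}\le(\sum_i\sigma_ih_i)^{1/2}(\tr I)^{1/2}=n$.
\end{proof}

\section{Sampling a Gaussian in a polytope}\label{sec:billiard}

Let $P\subset\R^d$ be a bounded polytope with outer unit normals $n_i$, and let $\nu$ be the standard Gaussian restricted to $P$. Let $P_\ell$ be the set of points of $P$ at distance at least $\ell$ from its boundary.

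\begin{definition}[Billiard step]
From a point $x$, draw $v\sim N(0,I)$ and a duration with density $(2-t)/2$ on $[0,2]$. Follow $\dot x=v$, $\dot v=-x$ for that duration. On hitting facet $i$, replace the component $v\cdot n_i$ by $-\zeta$, where $\zeta>0$ is drawn independently with density $\zeta e^{-\zeta^2/2}$. Return the final position.
\end{definition}

This process is well defined and preserves $\nu\otimes N(0,I)$. Indeed, the flow preserves this density, and the collision rule maps its incoming boundary flux to its outgoing flux. Start from it, and kill the process at a corner or at an accumulation of collisions. By induction on the number of collisions, the density and the flux of the killed process are at most the stationary ones. The stationary flux is finite and gives no mass to corners. So no killing occurs, and equality holds.

\begin{lemma}\label{lem:billiard}
Suppose the starting law $\rho$ has bounded density with respect to $\nu$. Then the law $\rho'$ after one step satisfies $H_\nu(\rho')\le\frac56H_\nu(\rho)$. For every $\ell>0$, the expected number of collisions is at most
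\[
\frac{11}\ell\Big(H_\nu(\rho)+\log\frac1{\nu(P_\ell)}\Big).
\]
\end{lemma}

\begin{proof}
Let $(X_t,V_t)$ be the process run for all time. Let $H_t$ be the relative entropy of $X_t$ with respect to $\nu$. Let $I(t)$ be the expected total length of the velocity jumps up to time $t$. Since the starting density is bounded, $I$ is Lipschitz. For $\ell\ge0$ with $\nu(P_\ell)>0$, let $\pi$ be $\nu$ conditioned on $P_\ell$. We claim that
\begin{equation}\label{eq:evi}
\int_0^T(T-t)\big(3H_t\,dt+\ell\,dI(t)\big)\le\frac12W^2(\rho,\pi)+\frac{T^2}2\big(2H_0+H_\nu(\pi)\big).
\end{equation}
The lemma follows from this. With $\ell=0$ and $T=2$, use $W^2(\rho,\nu)\le2H_0$ and convexity of relative entropy to get the first assertion. With $T=3$, use $W^2(\rho,\pi)\le4H_0+4H_\nu(\pi)$ to get $\ell I(2)\le11(H_0+H_\nu(\pi))$. Each jump has length at least $\zeta$, and $\E\zeta>1$. So $I(2)$ bounds the expected number of collisions.

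\emph{Smoothing.} To prove~\eqref{eq:evi} we may replace $P_\ell$ by a smooth uniformly convex subset $\Omega$, and let $\Omega$ increase to $P_\ell$ at the end. Let $Z$ and $Z_\Omega$ be the integrals of $e^{-|x|^2/2}$ over $P$ and $\Omega$. For small $\eta>0$ consider the pair
\[
(X_{t+\eta^2\theta}+\eta\xi,\ V_{t+\eta^2\theta}),
\]
where $\theta$ and $\xi$ are independent, with smooth densities supported in $[0,1]$ and in the unit ball. Let $\varrho$ be the density of the position. Let $u$ and $\Sigma$ be the conditional mean and covariance of the velocity given the position. The equations of motion give
\[
\partial_t\varrho+\dv(\varrho u)=0,\qquad
\partial_t(\varrho u)+\dv\big(\varrho(uu^T+\Sigma)\big)=-\varrho\,(x+O(\eta))-\sum_i\iota_in_i .
\]
Here $\iota_i\ge0$ is supported within distance $\eta$ of facet $i$, and $\int\sum_i\iota_i\,dx=\tilde I'(t)$ for $\tilde I(t)=\E I(t+\eta^2\theta)$. Constants in $O(\eta)$ may depend on $P$ and $\rho$.

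Let $\bar\varrho$ be $(1-\eta)\varrho$ plus $\eta$ times the uniform density on a large fixed ball. Let $D\phi_t$ be the optimal map from $\bar\varrho$ to $\pi$, and put $G=D^2\phi_t$. The function $e(t)=W^2(\bar\varrho,\pi)/(2-2\eta)$ has derivative
\[
\dot e=\int(x-D\phi)\cdot u\,\varrho .
\]
The initial velocity is centered and independent of the position. Also $(X,V)$ moves by $O(\eta^2)$ on average in time $\eta^2$, while the spatial smoothing has scale $\eta$. Hence $\int|u|\varrho=O(\eta)$ at $t=0$, and $\dot e(0)=O(\eta)$.

\emph{The second derivative.} For any fixed function $f$, the integral $\int f(D\phi_t)\bar\varrho$ does not depend on $t$. Differentiate it, and then take $f=\dot\phi\circ(D\phi)^{-1}$. This gives
\[
-\int D\dot\phi\cdot u\,\varrho=\frac1{1-\eta}\int\|D\dot\phi\|^2_{G^{-1}}\bar\varrho\ \ge\int\|D\dot\phi\|^2_{G^{-1}}\varrho .
\]
By Cauchy--Schwarz, the left side is then at most $\int u^TGu\,\varrho$. Since $D\phi\in P_\ell$, we have $(x-D\phi)\cdot n_i\ge\ell-\eta$ on the support of $\iota_i$. Therefore
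\[
\ddot e\le\int\Big[|u|^2+\tr\Sigma-\tr(G\Sigma)-x\cdot(x-D\phi)\Big]\varrho-\ell\,\tilde I'+O(\eta).
\]
We use three pointwise bounds, the second of which is the change of variables formula:
\begin{gather*}
\tr(G\Sigma)\ge d+\log\det G+\log\det\Sigma,\\
\log\det G\ge\log((1-\eta)\varrho)+\tfrac12|D\phi|^2+\log Z_\Omega,\\
x\cdot(x-D\phi)\ge\tfrac12|x|^2-\tfrac12|D\phi|^2 .
\end{gather*}
With $\tilde H_t=\int(\log\varrho+\frac12|x|^2)\varrho+\log Z$, they yield
\[
\ddot e\le\int\Big[|u|^2+\tr\Sigma-d-\log\det\Sigma\Big]\varrho-\tilde H_t+H_\nu(\pi)-\ell\,\tilde I'+O(\eta).
\]
Gaussians maximize entropy for a given covariance. So the integral is at most twice the conditional relative entropy of the velocity with respect to $N(0,I)$. The relative entropy of $(X_t,V_t)$ with respect to $\nu\otimes N(0,I)$ is at most $H_0$, and smoothing does not decrease entropy. By the chain rule, the integral is at most $2(H_0-\tilde H_t)+O(\eta)$. Thus
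\[
\ddot e\le2H_0-3\tilde H_t+H_\nu(\pi)-\ell\,\tilde I'+O(\eta).
\]
Integrate against $T-t$ and use $e(T)\ge0$. Letting $\eta\to0$, lower semicontinuity of relative entropy and Fatou's lemma give~\eqref{eq:evi}.
\end{proof}

\paragraph{Implementation.}
Our Gaussians have inverse covariance $g=A^TQA$ with $Q$ diagonal, possibly together with $m$ independent standard coordinates. Each of the $O(m)$ constraints involves at most one slack and one such coordinate. We store $Ax$, $Av$, the extra coordinates and their velocities, and the matrix $M=Ag^{-1}A^T$.

A fresh velocity is $Av=MQ^{1/2}\xi$ with $\xi\sim N(0,I_m)$, at cost $O(m^2)$. Between collisions each constraint function is a sinusoid, so the next collision is found in $O(m)$ operations. A collision adds a multiple of one column of $M$ to $Av$, again at cost $O(m)$.

Each call to the sampler runs $CL$ steps. We treat the samples as exact until Section~\ref{sec:rate}.

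\section{Learning the weights}

\subsection{The algorithm}
For $u\ge0$ let
\[
\chi(u)=-\log\Big(\int_{-1}^{\min(u,1)}e^{-t^2/2}dt\Big/\int_{-1}^1e^{-t^2/2}dt\Big).
\]
This function is convex and vanishes for $u\ge1$. On $[0,1)$ it satisfies $0\le\chi\le1$ and $\frac13\le-\chi'\le2$.

The algorithm keeps three vectors $U,\bar U,\kappa\in\R^m$. All start at $\mathbf 1$ and never decrease. The vector $U$ tracks the scales of the slacks, and $\bar U$ is a lazily updated copy of it. The number $\kappa_i$ is the stiffness of a soft wall placed just inside constraint $i$. Given $\eps$, define
\[
V(x)=\sum_i\Big[\frac\eps2\,\frac{s_i(x)^2}{\bar U_i^2}+\chi(\kappa_is_i(x))\Big],\qquad \nu\propto e^{-V}\mu .
\]

\begin{definition}[Learning stage]
Let $k=\lceil Lm^{1/3}\rceil$, and let $\eps_*$ be the power of $2$ in $[m^{-1/6},2m^{-1/6})$. There is one phase for each $\eps=1,\frac12,\dots,\eps_*$. In a phase, put $\gamma=1/(k\eps)$ and repeat the following round until $k$ rounds have been good.
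\begin{enumerate}
\item Let $\hat x$ be the average of $L$ independent samples from $\nu$, and let $x$ be one more sample. The round is \emph{good} if $s(\hat x)\le4kU$, and \emph{bad} otherwise.
\item If the round is good, multiply $\kappa_i$ by $1+\gamma$ for every $i$ with $\kappa_is_i(x)<1$.
\item Replace $U$ by $U+s(\hat x)/k$.
\item Suppose this is round $j$ overall. For each $l\ge0$ with $2^l\mid j$, set $\bar U_i=U_i$ for every $i$ such that $\log U_i$ grew by at least $1/L$ in the last $2^l$ rounds.
\end{enumerate}
\end{definition}

The vector $U$ is a positive combination of slack vectors. So at all times
\begin{equation}\label{eq:p}
U=N\,s(p)\qquad\text{for a known point }p\in K\text{ and a number }N\ge1 .
\end{equation}
We will show that each phase has at most $2k$ rounds. As long as this holds, $N=O(\log m)$. Also $U/2\le\bar U\le U$, because the rounds since the last reset of a coordinate split into at most $L/2$ dyadic blocks, none of which triggered a reset.

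\begin{lemma}\label{lem:learn}
With high probability, each phase has at most $2k$ rounds, and the following hold at the end with $w=c\,\eps_*\kappa$ and $\beta=C\eps_*m\log^2m$.
\begin{enumerate}
\item $w$ is $\beta$-admissible.
\item The set $S=\{x:1/(2\kappa)\le s(x)\le LU\}$ has $\mu(S)\ge e^{-\beta}$.
\item The final distribution $\nu$ has $H_\mu(\nu)\le\beta$.
\end{enumerate}
On this event, the expected cost of the stage is $\tO(m^{29/12})$.
\end{lemma}

\subsection{A bound for one round}
Our potential function is the free energy
\[
\cE=-\log\E_\mu e^{-V}=\min_\rho\big(H_\mu(\rho)+\E_\rho V\big).
\]
The minimum is attained at $\nu$. The free energy is nonnegative, and it never increases during the algorithm.

Write $\pi_i=\nu(\kappa_is_i<1)$. With high probability, $s(\hat x)$ is within a factor $2$ of $\E_\nu s$ in every round. We assume this from now on.

\begin{lemma}\label{lem:round}
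Let $\psi\ge0$ have $F(\psi)<\infty$, and let $z$ be the centroid of $\{s\ge\psi\}$. In every round,
\begin{equation}\label{eq:round}
\cE+\frac13\sum_i\pi_i\kappa_i\psi_i\ \le\ F(\psi)+3\sum_i\pi_i+16\,\eps\sum_i\frac{s_i(\hat x)\,s_i(z)}{U_i^2}.
\end{equation}
\end{lemma}

\begin{proof}
Couple $X\sim\nu$ optimally with $Y$ uniform on $\{s\ge\psi\}$. The law of $(1-t)X+tY$ has relative entropy at most $(1-t)H_\mu(\nu)+tF(\psi)$ with respect to $\mu$. Since $\nu$ is the minimizer, letting $t\to0$ gives
\[
H_\mu(\nu)\le F(\psi)+\E[DV(X)\cdot(Y-X)].
\]
By Cauchy--Schwarz and~\eqref{eq:lc}, $\E[s_i(X)s_i(Y)]\le4s_i(\hat x)s_i(z)$. So the $i$th quadratic term of $V$ contributes at most
\[
16\,\eps\,s_i(\hat x)s_i(z)/U_i^2-\eps\,\E s_i(X)^2/\bar U_i^2
\]
to the last expectation. Since $s_i(Y)\ge\psi_i$, the $i$th soft wall contributes at most $2\pi_i-\frac13\pi_i\kappa_i\psi_i$. To finish, add $\E V(X)\le\sum_i\big(\frac\eps2\E s_i(X)^2/\bar U_i^2+\pi_i\big)$.
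\end{proof}

\begin{lemma}\label{lem:conc}
With high probability, for every $i$ and at every time,
\begin{equation}\label{eq:conc}
\kappa_i\le2+20\sum\gamma\,\pi_i\kappa_i,\qquad \sum\gamma\,\pi_i\le C\log m .
\end{equation}
The sums run over the good rounds so far, and each term takes its value in that round.
\end{lemma}

\begin{proof}
Let $\xi_i$ be the indicator of $\kappa_is_i(x)<1$. Its conditional mean, given the past and $\hat x$, is $\pi_i$. Note that $\gamma\le1/L$. The exponential supermartingale bound and a union bound show that, with high probability, over every interval of good rounds,
\[
\sum\gamma\xi_i\le2\sum\gamma\pi_i+\tfrac14,\qquad \sum\gamma\pi_i\le2\sum\gamma\xi_i+\tfrac12 .
\]
Suppose the current value of $\kappa_i$ is $\kappa_*\ge2$. Consider the interval beginning with the last round that started with $\kappa_i\le\kappa_*/2$. On this interval $\kappa_i\ge\kappa_*/4$ and $\sum\gamma\xi_i\ge\log2$. So $\sum\gamma\pi_i\ge1/5$ there, which proves the first bound.

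Next apply~\eqref{eq:round} with $\psi=\frac12\mathbf 1$. Here $F(\psi)\le n$, as one sees by shrinking $K$ towards $x_0$. With~\eqref{eq:center} this gives $\pi_i\kappa_i\le Cm^2$. The first bound then gives $\kappa_i\le Cm^3$. The second bound follows from $\sum\gamma\xi_i\le2\log\kappa_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:learn}}

\paragraph{Averaging over a phase.}
In a good round the new value $U_i^+$ is at most $5U_i$. Hence
\[
\frac{s_i(\hat x)}{k\,U_i^2}\le5\Big(\frac1{U_i}-\frac1{U_i^+}\Big).
\]
These terms telescope to at most $5$. Let $\langle\cdot\rangle$ denote the average over the $k$ good rounds of a phase. By~\eqref{eq:conc}, $\langle\pi_i\rangle\le C\eps\log m$. Average~\eqref{eq:round} and use $\sum_is_i(z)\le2m$ to get
\begin{equation}\label{eq:phase}
\langle\cE\rangle+\frac13\sum_i\langle\pi_i\kappa_i\rangle\psi_i\le F(\psi)+C\eps m\log m\qquad\text{for all }\psi\ge0 .
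\end{equation}

\paragraph{The number of rounds.}
Initially $\cE\le Cm\log m$, by comparison with the uniform distribution on $x_0+(K-x_0)/(2m)$. By~\eqref{eq:phase} with $\psi=0$, each phase ends with $\cE\le C\eps m\log m$. So throughout every phase,
\begin{equation}\label{eq:energy}
\cE\le C\eps m\log m .
\end{equation}
This proves part 3.

In a bad round, some $i$ has $\E_\nu s_i\ge2kU_i$, and $\bar U_i$ at least doubles. Using the old $\nu$ in the new minimization shows that $\cE$ drops by at least $\eps k^2$. So a phase has at most $Cm\log m/k^2\le k$ bad rounds.

\paragraph{Admissibility.}
If $F(\psi)<\infty$, then $\sum_i\psi_i\le2m$. Combine~\eqref{eq:conc} and~\eqref{eq:phase} to get
\[
\eps_*\,\kappa\cdot\psi\le4\eps_*m+60\sum_{\text{phases}}\frac{\eps_*}\eps\big(F(\psi)+C\eps m\log m\big)\le120F(\psi)+C\eps_*m\log^2m .
\]
This proves part 1 with $w=\eps_*\kappa/120$.

\paragraph{Distance from the walls.}
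Let $X$ have the law $\langle\nu\rangle$ of the last phase, and let $z=\E X$. Then $s(z)\le2U$ and $\Ent(X)\ge\log|K|-C\eps_*m\log m$.

Using the final $\kappa$, let $J=\{i:\kappa_is_i(X)<1\}$. Each $i$ lies in $J$ with probability at most $\langle\pi_i\rangle\le C\eps_*\log m\le1/2$. So the Shannon entropy of $J$ is at most $C\eps_*m\log^2m$.

Given $J$, the vector $X-\E[X|J]$ is centered and lies in $K(h^J)$, where
\[
h^J_i=s_i(\E[X|J])-\mathbf 1_{\{i\notin J\}}/\kappa_i .
\]
We have $\E h^J\le s(z)-1/(2\kappa)$. Since $\Phi$ is concave and nondecreasing,
\[
\Phi\big(s(z)-1/(2\kappa)\big)\ge\E\,\Phi(h^J)\ge\Ent(X|J)\ge\log|K|-C\eps_*m\log^2m .
\]
So there is a logconcave $\rho$ on $\{s\ge1/(2\kappa)\}$ with mean $z$ and $H_\mu(\rho)\le C\eps_*m\log^2m$. By~\eqref{eq:lc}, $\rho(S)\ge1/2$. Hence $-\log\mu(S)\le2H_\mu(\rho)+2$, which proves part 2.

\paragraph{The cost of sampling.}
The distribution $\nu$ is the $x$-marginal of the Gaussian
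\[
\exp\Big(-\frac\eps2\sum_i\frac{s_i(x)^2}{\bar U_i^2}-\frac{|t|^2}2\Big)\quad\text{restricted to}\quad\{(x,t):s(x)\ge0,\ s(x)\ge t/\kappa,\ -\mathbf 1\le t\le\mathbf 1\}.
\]
In the metric of this Gaussian, the constraints involving $s_i$ have dual norm at most $2U_i/\sqrt\eps$. By~\eqref{eq:p}, the polytope contains the ball of radius $2\ell$ about $(p,0)$, where $\ell=\sqrt\eps/(4N)$. This point is within distance $2\sqrt m$ of the mean of the Gaussian.

Start the billiard uniformly in the concentric ball of radius $\ell$. Both the initial relative entropy and $\log(1/\nu(P_\ell))$ in Lemma~\ref{lem:billiard} are then $O(m\log m)$. So a sample takes $\tO(m/\sqrt\eps)$ collisions in expectation. All the rounds together cost $\tO(km^2/\sqrt{\eps_*})=\tO(m^{29/12})$.

\paragraph{The cost of maintaining $M$.}
Up to a scalar, $M$ depends only on $\bar U$. Let $\omega(a)$ be the exponent for multiplying an $m\times m^a$ matrix by an $m^a\times m$ matrix. This function is convex, with $\omega(1)<2.38$ and $\omega(1/3)<2.03$~\cite{LU}. By the Woodbury identity, changing $m^a$ entries of $\bar U$ costs $m^{\omega(a)+o(1)}$.

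Since $\E_\nu V\le\cE$, the bound~\eqref{eq:energy} gives $|s(\hat x)/U|^2\le Cm\log m$. So a round changes $\log U$ by $\tO(\sqrt m/k)$ in Euclidean norm. A block of $2^l$ rounds therefore triggers $\tO(m4^l/k^2)$ resets, and there are $\tO(k/2^l)$ such blocks. Writing $k/2^l=m^a$, the total cost has exponent at most
\[
\max_{0\le a\le1/3}\big(a+\omega(1-2a)\big)=\max\{\omega(1),\ \tfrac13+\omega(\tfrac13)\}<2.38<\tfrac{29}{12}.
\]
This completes the proof of Lemma~\ref{lem:learn}. \qed

\section{Rate of convergence}\label{sec:rate}

From now on $w$, $\kappa$, $S$ and $\eps=\eps_*$ are fixed. Add to $U$ the average slack vector of $L$ samples from the final $\nu$. By~\eqref{eq:lc}, with high probability $\nu(s\le LU)\ge1/2$. Let $\rho_0$ be $\nu$ conditioned on this set. We can sample $\rho_0$ by rejection, and $H_\mu(\rho_0)\le C\beta$.

Let $h$ be the slack vector of the centroid of $K$. We keep a number $r$ such that $h\le rU$. By~\eqref{eq:center}, we may start with $r=2m$. Put
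\[
K_r=K\cap\{s\le2LrU\},\qquad g=\sum_i\frac{w_i}{U_i}a_ia_i^T,\qquad \eta=C_1L\beta,
\]
where $C_1$ is a large constant, and let $\mu_r$ be uniform on $K_r$. By~\eqref{eq:lc}, $\mu(K_r)\ge1-me^{1-2L}$. So Lemma~\ref{lem:transport} applies with $R=2Lr$.

\begin{definition}[Sampling stage]
A \emph{proximal step} from $x$ draws $y\sim N(x,\eta g^{-1})$. It then samples from $\nu_y$, the restriction of $N(y,\eta g^{-1})$ to $K_r$, by running the billiard from $x$. The stage has two parts.
\begin{enumerate}
\item While $r>200$: apply one proximal step to each of $L$ independent samples from $\rho_0$, add the $L$ resulting slack vectors to $U$, halve $r$, and recompute $g$ and $M$.
\item Apply $L$ successive proximal steps to a sample from $\rho_0$, and output the result.
\end{enumerate}
\end{definition}

Throughout this stage~\eqref{eq:p} holds with $N=\tO(1)$.

\begin{lemma}\label{lem:prox}
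Suppose a proximal step starts from a law $\rho$ on $K_r$ and ends with the law $\rho'$. Then $H_{\mu_r}(\rho')\le W^2(\rho,\mu_r)/(2\eta)$. Moreover, if $\mu_B$ is uniform on a set $B\subset K_r$ of positive volume, then
\begin{equation}\label{eq:prox}
\E_y\log\frac1{\nu_y(B)}\le\log\frac1{\mu_r(B)}+\frac{W^2(\rho,\mu_B)}{2\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Let a tilde denote convolution with $N(0,\eta g^{-1})$. Joint convexity of relative entropy gives $H_{\tilde\pi}(\tilde\rho)\le W^2(\rho,\pi)/(2\eta)$ for every $\pi$. The first claim follows by data processing. For the second, use $\nu_y(B)=\mu_r(B)\tilde\mu_B(y)/\tilde\mu_r(y)$. The left side of~\eqref{eq:prox} then equals $-\log\mu_r(B)+H_{\tilde\mu_B}(\tilde\rho)-H_{\tilde\mu_r}(\tilde\rho)$.
\end{proof}

\begin{lemma}\label{lem:halve}
With high probability, each iteration of the first part preserves $h\le rU$.
\end{lemma}

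\begin{proof}
Fix $i$ and let $B=K_r\cap\{s_i\ge h_i\}$. By~\eqref{eq:lc}, $\mu_r(B)\ge1/3$. Lemma~\ref{lem:transport}(2) gives $W^2(\rho_0,\mu_B)\le CLr\beta$. For large $C_1$, the right side of~\eqref{eq:prox} is therefore at most $r/100$.

By Markov's inequality, $\nu_y(s_i\ge h_i)\ge e^{-r/50}$ with probability at least $1/2$. In that case~\eqref{eq:lc} gives
\[
\E_{\nu_y}s_i\ge\frac{h_i}{1+r/50}\ge\frac{2h_i}r .
\]
So each of the $L$ independent outputs has $s_i\ge2h_i/r$ with probability at least $1/(2e)$. A union bound over $i$ finishes the proof.
\end{pro\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the learning stage and then the sampling stage.

\emph{Accuracy.} In the second part $r\le200$. Lemma~\ref{lem:transport}(1) gives $W^2(\rho,\mu_r)\le CL\beta\,H_{\mu_r}(\rho)$ for all $\rho$. By Lemma~\ref{lem:prox}, each proximal step at least halves $H_{\mu_r}$ when $C_1$ is large. By Pinsker's inequality, the output is within total variation distance $e^{-cL}$ of $\mu_r$, and hence of $\mu$.

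\emph{The cost of a proximal step.} Every proximal step starts from a law $\rho$ that has bounded density, satisfies $H_{\mu_r}(\rho)\le C\beta$, and is supported in $\{s\le400LU\}$. Given $y$, the billiard starts from the conditional law $\rho_y$ of $x$. By the chain rule, $\E_yH_{\nu_y}(\rho_y)\le C\beta$.

Let $B=(1-\eps)S+\eps p$, with $p$ as in~\eqref{eq:p}. Then $\mu_r(B)\ge e^{-C\beta}$, and $s\le LU$ on $B$. Admissibility with $\psi=s(p)/2$ gives $w\cdot U\le2N(n+\beta)$. Hence
\[
W^2(\rho,\mu_B)\le(400L)^2\,w\cdot U=\tO(m).
\]
Since $\beta^2\ge m$, the bound~\eqref{eq:prox} gives $\E_y\log(1/\nu_y(B))=\tO(\beta)$.

On $B$, the AM--GM inequality gives
\[
s_i\ \ge\ \frac1{4\kappa_i}+\frac{\eps U_i}N\ \ge\ \sqrt{\frac{\eps U_i}{N\kappa_i}}\ \ge\ \frac{c\,\eps}{\sqrt N}\sqrt{\frac{U_i}{w_i}}\ \ge\ \frac{c\,\eps}{\sqrt N}\,\|a_i\|_{g^{-1}} .
\]
The added constraints of $K_r$ have at least as much slack on $B$. So in the metric $g/\eta$ of the Gaussian, $B$ lies at distance at least $\ell=c\eps/\sqrt{N\eta}$ from the boundary. By Lemma~\ref{lem:billiard}, the expected number of collisions is
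\[
\tO(\beta/\ell)=\tO\big(m\sqrt{\eps m}\big)=\tO(m^{17/12}).
\]
There are $\tO(1)$ proximal steps, samples from $\rho_0$, and recomputations of $M$. Together with Lemma~\ref{lem:learn}, the total expected cost on the high-probability events is at most some $T=\tO(m^{29/12})$.

\emph{Inexact samples.} Every call to the billiard starts at expected relative entropy $\tO(m)$. By Lemma~\ref{lem:billiard}, after $CL$ steps its output can be coupled with an exact sample, except with probability $e^{-L}$. There are $\tO(m^{1/3})$ calls. So the real and the ideal executions agree with high probability.

Finally, stop the algorithm and return $x_0$ if it uses more than $2T/\delta$ operations. This adds at most $\delta/2$ to the error. The exceptional events have probability $e^{-cL}$, so they contribute $O(T)$ to the expected cost. For large $C_0$ the total error is at most $\delta$.
\end{proof}

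\section{Discussion}

Two questions remain open.
\begin{enumerate}
\item We do not reach the matrix multiplication exponent. Each of the $m^{1/3}$ learning rounds runs the billiard for time $\eps^{-1/2}$, because it does not yet use the weights being learned. If a round could be run in polylogarithmic time, the same balance would suggest a cost of $\tO(m^{\omega}+m^{7/3})$.
\item Corollary~\ref{cor:metric} shows that boundary normals determine a metric with dimension-free isoperimetry. Our algorithm learns one weight per constraint, so its cost depends on $m$ rather than $n$. Can such a metric be learned for a general convex body from $\tO(n)$ separation queries?
\end{enumerate}

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{BP} R. Barlow, F. Proschan. \emph{Statistical Theory of Reliability and Life Testing}. 1975.
\bibitem{BKL} P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
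\bibitem{BK} K. B\"or\"oczky, P. Kalantzopoulos. Log-Brunn--Minkowski inequality under symmetry. \emph{Trans. AMS}, 2022.
\bibitem{BLYZ} K. B\"or\"oczky, E. Lutwak, D. Yang, G. Zhang. The log-Brunn--Minkowski inequality. \emph{Adv. Math.}, 2012.
\bibitem{BLL} H. Brascamp, E. Lieb, J. Lebowitz. The statistical mechanics of anharmonic lattices. \emph{Bull. Int. Statist. Inst.}, 1975.
\bibitem{BE} S. Bubeck, R. Eldan. The entropic barrier. COLT 2015.
\bibitem{Caf} L. Caffarelli. Boundary regularity of maps with convex potentials II. \emph{Ann. Math.}, 1996.
\bibitem{CFTZ} A. Chalkis, V. Fisikopoulos, E. Tsigaridas, H. Zafeiropoulos. Geometric algorithms for sampling the flux space of metabolic networks. SoCG 2021.
\bibitem{CCSW} Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT 2022.
\bibitem{CK} Y. Chen, Y. Kook. On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566.
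\bibitem{CKMST} P. Christiano, J. Kelner, A. Madry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC 2011.
\bibitem{CLS} M. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. STOC 2019.
\bibitem{CEF} D. Cordero-Erausquin, A. Figalli. Regularity of monotone transport maps between unbounded domains. \emph{DCDS}, 2019.
\bibitem{CEK} D. Cordero-Erausquin, B. Klartag. Moment measures. \emph{J. Funct. Anal.}, 2015.
\bibitem{EL} A. Eberle, F. L\"orler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv:2412.16710.
\bibitem{Fat} M. Fathi. Stein kernels and moment maps. \emph{Ann. Probab.}, 2019.
\bibitem{GKV} K. Gatmiry, J. Kelner, S. Vempala. Sampling polytopes with Riemannian HMC: faster mixing via the Lewis weights barrier. COLT 2024.
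\bibitem{GV} K. Gatmiry, S. Vempala. Convergence of the Riemannian Langevin Algorithm. arXiv preprint, 2022.
\bibitem{GSTY} A. Gu, B. Shi, K. Tian, H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.
\bibitem{JLLV} H. Jia, A. Laddha, Y. T. Lee, S. Vempala. Reducing isotropy and volume to KLS. STOC 2021.
\bibitem{KN} R. Kannan, H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. \emph{Math. Oper. Res.}, 2012.
\bibitem{Kla} B. Klartag. Logarithmically-concave moment measures I. \emph{GAFA Seminar Notes}, 2014.
\bibitem{KV} Y. Kook, S. Vempala. Thin-shell stability of Gaussian cooling. arXiv:2609.15884.
\bibitem{LU} F. Le Gall, F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith--Winograd tensor. SODA 2018.
\bibitem{LST} Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT 2021.
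\bibitem{LSZ} Y. T. Lee, Z. Song, Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. COLT 2019.
\bibitem{LV18} Y. T. Lee, S. Vempala. Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. STOC 2018.
\bibitem{LV21} Y. T. Lee, S. Vempala. Tutorial on the robust interior point method. arXiv preprint, 2021.
\bibitem{LPST} Y. P. Liu, R. Peng, A. Stepin, C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.
\bibitem{Lu} J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint, 2026.
\bibitem{LYZ} E. Lutwak, D. Yang, G. Zhang. The Cramer--Rao inequality for star bodies. \emph{Duke Math. J.}, 2002.
\bibitem{McC} R. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 1997.
\bibitem{Mit} Mitra et al. Preprint on acceleration for randomized Hamiltonian Monte Carlo, 2026. Discussed in arXiv:2608.05022, Section 1.3.
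\bibitem{OAIa} OpenAI. The logarithmic Brunn--Minkowski conjecture. Preprint, 2026 (cited from memory).
\bibitem{OAIb} OpenAI. A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, September 2026, github.com/openai/math.
\bibitem{OV} F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 2000.
\bibitem{PP} A. Pakman, L. Paninski. Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. \emph{JCGS}, 2014.
\bibitem{Pel} R. Peled. High-dimensional Lipschitz functions are typically flat. \emph{Ann. Probab.}, 2017.
\bibitem{Urb} J. Urbas. On the second boundary value problem for equations of Monge--Amp\`ere type. \emph{J. Reine Angew. Math.}, 1997.
\end{thebibliography}

\end{document}
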